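# Chaos and exact simulation of piecewise linear dynamics in contractive networks of inhibitory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite, completely connected networks of identical inhibitory leaky integrate-and-fire neurons without delays, whose Poincaré map is a piecewise contraction with the separation property. We prove that every piecewise linear system with invertible branches is simulated exactly, after a finite transient, by all the orbits of one such network. The network is large and its weights are exactly tuned, but they can be taken arbitrarily close to any prescribed constant in $(0,1/4)$.

It follows that there are networks in which almost every nonnegative initial state is attracted to a Cantor set of positive entropy. It also follows that eventual periodicity of all tie-free spike trains is undecidable for rational weights. Without exact tuning, and for one fixed number of neurons, we show that every finite binary word is spelled by the globally attracting limit cycle of an open set of networks.

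MSC 2020: 92B20, 37N25, 37B10, 37B40, 03D35.

## 1. Introduction

In a completely connected network of inhibitory leaky integrators, two orbits approach each other exponentially fast as long as their neurons fire in the same order. Catsigeras, Rovella and Budelli [1] gave conditions under which the Poincaré map of the network also has the *separation property*: its continuity pieces have disjoint images. They proved that, in the space of all piecewise contractions with this property, a generic map has finitely many limit cycles, which attract every orbit. They noted that in a very large network these cycles may be so long that the system is "virtually chaotic". They asked whether regular maps of this class must be asymptotically periodic.

Generic periodicity has since been proved for other classes of piecewise contractions [2, 3, 4]. The physical literature on inhibitory leaky integrators agrees with this picture. Stable spike sequences become periodic [5, 6], and the irregular firing known as stable chaos is a transient [7].

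Much less is known about what the networks can do otherwise. Piecewise contractions may have quasi-periodic Cantor attractors, of zero entropy [8]. Kruglikov and Rypdal [9] found a non-injective piecewise affine contraction with positive topological entropy and a two-point attractor. An example with positive entropy and an uncountable attractor is given in [10]. These last two examples are abstract maps, not return maps of networks. The existence of chaotic attractors is raised in the study of integrate-and-fire networks in [11]. For the inhibitory model, [12] reports that no $C^1$ example was found whose chaotic set has positive measure.

We show that contraction, separation and near homogeneity together are compatible with arbitrary piecewise linear dynamics. Fix any leaky integrator that is a pacemaker, and any synaptic strength $h\in(0,1/4)$. Our main result is Theorem 4.1:

*For every piecewise linear system with invertible branches there is a network of copies of that neuron, satisfying all the hypotheses of [1] and with weights arbitrarily close to $h$, all of whose orbits simulate the system exactly after a finite transient.*

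In Section 5 we deduce three results for networks of the same kind.

*There is a network in which Lebesgue almost every nonnegative initial state produces a spike train made of two words, which occur with the statistics of a fair coin. These orbits are equidistributed on one Cantor attractor of positive entropy* (Theorem 5.1).

*No algorithm decides, from the rational weights of a network, whether all its tie-free spike trains are eventually periodic* (Theorem 5.3).

*There is one network with the following property. For every finite binary word, arbitrarily near this network lies an open set of networks whose unique, globally attracting limit cycle spells that word* (Theorem 5.4).

The simulation and its first two consequences use exactly tuned weights, so they do not conflict with the genericity theorem of [1]. The third shows that a tuned network organizes persistent cycles of unlimited complexity around it, with no increase in the number of neurons.

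We borrow from [9] the observation that a piecewise linear map may contract distances while it expands directions. The simulation of machines by piecewise affine maps is classical [13, 14]. So is computation by spiking networks in which excitation and delays are available [15]. Here each branch of the dynamics is a rank-one perturbation of the identity, fixed by one nearly constant row of positive weights. The work consists in realizing arbitrary linear maps and exact sign tests under that constraint (Lemma 4.5), and in forcing every orbit to execute them in the right order (Lemma 4.4).

## 2. The mathematical model of the network

**Definition 2.1. The physical model.** Fix $\beta>1$ and put $\theta=\beta-1$. The state of the network is $V\in[-1,1]^n$. Between spikes,
$$dV_i/dt=\beta-V_i .$$
Every leaky integrator of pacemaker type takes this form after a change of the time unit. When $V_i$ reaches $1$, the neuron $i$ *fires*. Then $V_i$ is reset to $0$, and every other $V_j$ becomes $\max\{-1,V_j-H_{ij}\}$.

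If several neurons reach $1$ together we speak of a *tie*. As in [1], any one of them may fire, and each choice gives an orbit. An orbit without ties is *regular*. The *spike train* of an orbit is the sequence of the neurons that fire.

Let $H_{\min}$ and $H_{\max}$ be the extreme values of the weights $H_{ij}$, $i\neq j$. The network is *admissible* if
$$0<H_{\min}\le H_{\max}<\frac14,\qquad \frac{H_{\max}}{H_{\min}}-1<\frac1{4\beta-3}. \tag{1}$$
For these neurons, (1) is exactly the set of hypotheses of [1, Section 2].

**Definition 2.2. The Poincaré map.** Let $F(V)$ be the state immediately after the next spike. The map $F$ is multivalued at ties, and its graph is closed. The positive section is
$$B^+=\{V\in[0,1-H_{\min}]^n:\ V_k=0\text{ for some }k\}.$$

**2.3. The linear lifting.** Put $W_{ij}=H_{ij}$ for $i\ne j$ and $W_{ii}=1$, and let $W_i$ be the vector $(W_{ij})_j$. The vector
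$$y(t)=e^t\,(\beta-V_j(t))_{1\le j\le n}$$
is constant between spikes. The next neuron to fire is one with the smallest $y_i$, and it fires when $s=e^t$ equals $y_i/\theta$. If the lower bound $-1$ does not act, this spike replaces $y$ by
$$M_iy=y+sW_i=y+\theta^{-1}y_iW_i .$$
Each $M_i$ is linear and invertible. For a word $w=i_1\dots i_k$ we write $M_w=M_{i_k}\cdots M_{i_1}$. The values $s,s'$ of $e^t$ at consecutive spikes satisfy
$$\frac{\theta}{\beta}\le\frac s{s'}\le\frac{\theta}{\theta+H_{\min}}. \tag{2}$$

The next lemma contains the separation and contraction properties of [1], in the form that we need.

**Lemma 2.4.** *In an admissible network:*

**a)** *The lower bound $-1$ does not act after the first spike. It never acts if $V(0)\in[0,1]^n$.*

**b)** *Every orbit of $F$ enters $B^+$ and stays there. A point of $F(B^+)$ has exactly one zero coordinate, that of the neuron which has just fired. It has exactly one preimage in $B^+$.*

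**c)** *There are $C>0$ and $\lambda<1$ with the following property. If orbits from $V,V'\in B^+$ have the same first $k$ spikes, then their states after these spikes are at distance at most $C\lambda^k\|V-V'\|$.*

*Proof.* Put $\rho_0=\theta/(\theta+H_{\min})$. By (1),
$$H_{\max}<H_{\min}\frac{\theta+1/2}{\theta+1/4}<(1-\rho_0)(\theta+1/2).$$
Start from a state whose potentials are all at most $1-H_{\min}$, as they are after any spike. Up to the next spike, each $\beta-V_j$ is multiplied by a factor at most $\rho_0$. So, if $j$ is not the neuron that fires,
$$\tfrac12-F_j(V)\le\rho_0\left(\tfrac12-V_j\right).$$
Hence potentials stay above $-1$ and eventually become nonnegative. Also, $V_j\geq 0$ implies $F_j(V)>0$. This proves a) and b), except for the uniqueness of the preimage. That holds because $M_i$ is invertible and a ray contains at most one vector $\beta-V$ with $V\in B^+$.

For c), let $r_j=y'_j/y_j$ be the ratios of the lifted orbits. A common spike of $i$ replaces $r_j$ by $(1-a_j)r_j+a_jr_i$, where
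$$a_j=\frac{sW_{ij}}{y_j+sW_{ij}}\ge \frac{H_{\min}}{\beta}.$$
Thus $\max r/\min r-1$ is multiplied by at most $\lambda=1-H_{\min}/\beta$. On $B^+$ this quantity is comparable to $\|V-V'\|$, because the ratios $(\beta-V_j')/(\beta-V_j)$ have minimum at most $1$ and maximum at least $1$. $\Box$

## 3. The abstract systems to be simulated

**Definition 3.1.** A *switching system* in $\mathbb R^d$, $d\geq2$, consists of:

- a finite directed graph without loops, in which each vertex $v$ has exactly two outgoing edges, $(v,+)$ and $(v,-)$;
- a nonzero linear form $\varphi_v$ for each vertex $v$;
- an invertible matrix $L_e$ for each edge $e$.

A *trajectory* is a path of edges $e^r=(v^r,\sigma^r)$, $r\ge0$, together with vectors $x^r$ such that
$$\sigma^r\varphi_{v^r}(x^r)\ge0,\qquad x^{r+1}=L_{e^r}x^r .$$
It is *regular* if $\varphi_{v^r}(x^r)\neq0$ for all $r$. No bound is imposed on the norms of the matrices.

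**Remark 3.2.** Consider a map that is linear and invertible on each chamber of a finite arrangement of hyperplanes through the origin. It is the return map of a switching system to one vertex: test the hyperplanes in turn along a binary tree, and apply the appropriate matrix on the edge that goes back to the root. By adding a constant coordinate we include all piecewise affine maps with finitely many polyhedral pieces and invertible branches. Examples are interval exchanges, $\beta$-transformations, toral automorphisms and Lozi maps.

Conversely, by 2.3, the lifted dynamics of an admissible network is itself a piecewise linear map of this kind.

## 4. The simulation theorem

**Theorem 4.1.** *Let $\beta>1$, $h\in(0,1/4)$, $\varepsilon>0$ and a switching system be given. There exist an admissible network with $|H_{ij}-h|<\varepsilon$ for all $i\neq j$, distinct words $w_e$ of a common length $\ell$, and surjective linear maps $\Lambda_v:\mathbb R^n\to\mathbb R^d$, such that:*

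**a)** *The spike train of every orbit has the form $w\,w_{e^0}w_{e^1}\cdots$, where $w$ is a finite word and the edges $e^r=(v^r,\sigma^r)$ form a path. Let $x^r$ be the value of $\Lambda_{v^r}y$ just before the word $w_{e^r}$. Then $(e^r,x^r)$ is a trajectory of the switching system. A tie occurs during $w_{e^r}$ if and only if $\varphi_{v^r}(x^r)=0$.*

**b)** *For each vertex $v$ there is an open set $U_v\subset(0,1)^n$ of initial states for which $w$ is empty and $v^0=v$. As $V$ ranges over $U_v$, the vector $x^0=\Lambda_v(\beta-V)$ ranges over a neighborhood of $0$.*

**c)** *If the data are rational, the weights are rational and can be computed from them.*

Positive multiples of trajectories are trajectories. So, by b), the network reproduces every regular trajectory up to a positive factor.

To prove Theorem 4.1 we build the network and establish two lemmas. After a linear change of coordinates at each vertex, we may assume that $\varphi_v(x)=x_1$ for all $v$. We use the supremum norm, and $\vec e_1,\dots,\vec e_d$ denotes the canonical basis of $\mathbb R^d$.

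Put $\rho=\theta/(\theta+h/2)$. Choose $\eta\in(0,(1-\rho)/4]$ with $2\eta<\varepsilon$, so small that every network with $|H_{ij}-h|\le2\eta$ is admissible and has $H_{\min}\ge h/2$. Put
$$\kappa=\eta(1-\rho)/3,\qquad\delta=m^{-1/2},\qquad N=2dm .$$
Here $m$ is a perfect square, large enough for Lemma 4.5 below and for
$$\frac{2\rho^m}{1-\rho}<\frac\delta2,\qquad \delta<\frac{\kappa(1-\rho)}3,\qquad \Big(1-\frac h\beta\Big)^{N-1}\le\delta,\qquad \rho^m\le10^{-3}. \tag{3}$$

**4.2. The neurons.** There are *chain neurons* and *controllers*.

A *chain* is an ordered list of $N$ neurons, and its first neuron is its *head*. Each vertex $v$ has three chains $A_v^+,A_v^-,Z_v$, whose union we call $G_v$. Each edge $e$ has one chain $E_e$. All the chains are disjoint. The heads $a_v^+,a_v^-$ of $A_v^+,A_v^-$ are called *rivals* of each other.

Each controller *calls* one or two chains, and has one or two other controllers as *heirs*:

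- For each vertex $v$, a controller $c_v$ calls $A_v^+$ and $A_v^-$. Its heirs are $c_{(v,+),1}$ and $c_{(v,-),1}$.
- For each edge $e$ from $v$ to $v'$, controllers $c_{e,1},\dots,c_{e,8}$ call, respectively,
$$E_e,\ A_v^+,\ A_v^-,\ Z_v,\ A_{v'}^+,\ A_{v'}^-,\ Z_{v'},\ E_e .$$
The heir of $c_{e,l}$ is $c_{e,l+1}$ for $l<8$, and the heir of $c_{e,8}$ is $c_{v'}$.
- There are $m$ spare controllers. For some fixed vertex $v$, they call $Z_v$ and have heir $c_v$.

The *successor* of a chain neuron is the next neuron of its chain, if there is one. The *successors* of a controller are the heads of the chains that it calls.

For the edge $e=(v,\sigma)$ from $v$ to $v'$ define the lists
$$Q_e=c_{e,1}E_e,\qquad P_e=c_{e,2}A_v^+\,c_{e,3}A_v^-\,c_{e,4}Z_v,$$
$$Q'_e=c_{e,5}A_{v'}^+\,c_{e,6}A_{v'}^-\,c_{e,7}Z_{v'},\qquad P'_e=c_{e,8}E_e .$$
The word of $e$ is
$$w_e=c_vA_v^\sigma\;Q_eP_e\;Q'_eP'_e ,$$
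and its length is $\ell=9(N+1)$. Its first part will test the sign of $x_1$. Its second part will move the data from $G_v$ to $E_e$, applying $L_e$. Its third part will move them on to $G_{v'}$.

**4.3. The weights.** The *reference weight* from $i$ onto a chain neuron $j\neq i$ is

- $h-\eta$, if $j$ is a successor of $i$;
- $h+\eta$, if $j$ is the rival of $i$;
- $h$ otherwise.

The reference weight from $i$ onto a controller $j\neq i$ is

- $h-\kappa+\delta$, if $i$ is a controller and $j$ is not one of its heirs;
- $h-\kappa+\delta$, if $i=a_v^\sigma$ and $j=c_{(v,-\sigma),1}$;
- $h-\kappa$ otherwise.

A network is *programmed* if its weights onto controllers equal the reference weights, and its weights onto chain neurons differ from the reference weights by at most $\kappa/2$. A programmed network has $|H_{ij}-h|\le 2\eta$, so it is admissible. We put
$$U_v=\{V\in(0,1)^n:\ 0<V_{c_v}-V_j<\delta/2\ \text{ for all }j\ne c_v\}.$$

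**Lemma 4.4. The order of the spikes.** *In a programmed network, every spike train is, after a finite transient, a concatenation of words $w_e$ along a path of the graph. From then on, a tie can occur only between $a_v^+$ and $a_v^-$, at the spike that follows $c_v$. For initial states in $U_v$ there is no transient, and the path starts at $v$.*

*Proof.* Unless the initial state is in some $U_v$, we discard the first spike. Then the lower bound never acts. Let $i_0,i_1,\dots$ be the spikes, $s_k$ the value of $e^t$ at spike $k$, and $y^k$ the lifted state just before it. By (2), $s_k\le\rho s_{k+1}$. Put
$$\Delta_{ij}=W_{ij}-h+\kappa,\qquad D_j^k=y_j^k-\theta s_0-(h-\kappa)\sum_{l<k}s_l .$$
The neuron $i_k$ minimizes $D^k_j$, and
$$0\le D^0_j\le2s_0,\qquad D_j^{k+1}=D_j^k+s_k\Delta_{i_kj}.$$

We have $3/4\le\Delta_{jj}\le 1$. Let $i\neq j$. If $j$ is a controller, then $\Delta_{ij}\in\{0,\delta\}$, so controllers always have $D_j^k\ge0$. If $j$ is a chain neuron, then $\Delta_{ij}$ lies in the interval $[\kappa/2,3\kappa/2]$, shifted by $-\eta$ for a successor and by $+\eta$ for a rival. In all cases $-\eta\le\Delta_{ij}\le1$, and therefore
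$$-s_k/4\le D_j^k\le 2s_k/(1-\rho). \tag{4}$$

At step $k$, call *recent* the spikes with index $l\ge0$ such that $k-m\le l\le k$. By (3) and (4), for $k\ge m$,
$$D_j^{k+1}=R_j^k+\sum_{l\text{ recent}}s_l\Delta_{i_lj},\qquad |R_j^k|<\delta s_k/2 . \tag{5}$$
For an initial state in $U_v$ we have $0\le D_j^0<\delta s_0/2$, so (5) holds for all $k\ge0$. From now on we consider only steps at which (5) holds.

*Step 1: controllers fire infinitely often.* There are more than $m+1$ controllers, so one of them has no recent spike. By (5) and (3),
$$\min_jD_j^{k+1}<\Big(\frac\delta2+\frac\delta{1-\rho}\Big)s_k<\frac{\kappa}2s_k .$$
Say that a chain neuron $j$ is *barred* after spike $k$ if $D_j^{k+1}\ge\kappa s_k/2$. A barred neuron can neither fire next nor take part in a tie at that spike. A chain neuron $j$ is barred after spike $k$ in each of these cases:

- $j=i_k$, by (4);
- $D_j^k\ge0$ and $j$ is not a successor of $i_k$.

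So a chain neuron that has fired stays barred until a spike of a neuron of which it is a successor. Suppose that controllers fired only finitely often. Then so would the heads and, by induction along the chains, all the neurons. This is impossible.

*Step 2: between two consecutive controller spikes, the train is an initial segment, possibly empty, of a chain called by the first controller.* If $i_k$ is a controller, then $D_j^k\ge D_{i_k}^k\ge0$ for all $j$. After this spike, all the chain neurons other than its successors are barred. If there are two successors and one of them fires next, its rival $j$ satisfies
$$D_j^{k+2}\ge-\eta s_k+(\eta+\kappa/2)s_{k+1}\ge\kappa s_{k+1}/2 ,$$
so it becomes barred. By induction, until the next controller spike, every chain neuron is barred except possibly the successor of the last neuron that fired.

*Step 3: eventually all these segments are complete chains.* Let $j$ be a successor of $i_k$. Suppose that neither $j$ nor its rival, if it has one, has a recent spike. Then (5) gives
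$$D_j^{k+1}<\Big(\frac\delta2-\eta+\frac{3\kappa}{2(1-\rho)}\Big)s_k=\frac{\delta-\eta}2\,s_k<0 . \tag{6}$$
So the next spike is not that of a controller. By Step 2, it is that of a successor of $i_k$.

If all the heads fired finitely often, (6) would give a contradiction at a late controller spike. Thus some head fires infinitely often. In the same way, if a chain neuron fires infinitely often, then so does its successor. Hence the last neuron of some chain fires at arbitrarily late times. By Step 2, each such spike ends a complete chain.

We claim that the segment that follows a complete chain is complete too. Suppose that its first $p$ neurons have fired, with $0\le p<N$. The recent spikes lie among these $p$ neurons, the controller and, if $p<m$, the last $m$ neurons of the previous chain. The latter occupy positions greater than $N-m\ge 3m$. So neither the neuron in position $p+1$ nor a rival of it has a recent spike, and (6) applies. This proves the claim. For an initial state in $U_v$ we have $i_0=c_v$, and the same argument applies from the first segment on.

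*Step 4: the choice of the next controller.* Let $i_k=c$ be a controller that follows a complete chain, or the first spike from $U_v$. The other recent spikes add nothing to $D_j$ for any controller $j$.

The spike of $c$ adds at least $\delta s_k$ to every controller except its heirs. In the chain that follows, only a head $a_v^\sigma$ adds anything to a controller: it adds at least $\delta s_k$ to $c_{(v,-\sigma),1}$. Thus exactly one controller receives nothing. If $c=c_v$ and the chain is $A_v^\sigma$, it is $c_{(v,\sigma),1}$. For any other $c$, it is the unique heir of $c$.

By the bound on $R_j^k$ in (5), this controller has strictly smaller $D$ than all the other controllers. At the end of the chain every chain neuron is barred, so this controller fires next.

Following heirs from any controller, we reach some $c_v$. From there the train is a concatenation of words $w_e$ along a path. All the choices above were strict, except the one between the two successors of $c_v$. $\Box$

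The data will be stored in differences of potentials. Let $z_1,z_2,\dots$ be the neurons of $Z_v$. Define
$$(\Lambda_vy)_1=y_{a_v^-}-y_{a_v^+},\qquad(\Lambda_vy)_k=y_{z_{2k-3}}-y_{z_{2k-2}}\quad(2\le k\le d).$$

**Lemma 4.5. The linear identities.** *If $m$ is large, the reference weights onto chain neurons can be changed by at most $\kappa/4$ so that, for every edge $e$ from $v$ to $v'$,*
$$\Lambda_vM_{c_v}=\Lambda_v,\qquad \Lambda_{v'}M_{w_e}=L_e\Lambda_v . \tag{7}$$

*Proof.* The constants in $O(\cdot)$ will not depend on $m$. We never change the weights from the controllers $c_v$, nor those inside a set $G_v$ or $E_e$. Since $c_v$ has equal weights on the two members of each pair that defines $\Lambda_v$, the first identity holds. Fix $e=(v,\sigma)$.

*Step 1: recovering the data after the test.* Write $A_v^\sigma=a_1\dots a_N$ and let $\bar a$ be the rival of $a_1$. Then $(\Lambda_vy)_1=\sigma(y_{\bar a}-y_{a_1})$. Define
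$$g_1=\frac{\theta+h+\eta}\beta,\qquad g_l=\frac h\beta\Big(1-\sum_{j<l}g_j\Big)\quad(2\le l\le N),$$
$$\psi_l(y)=y_{\bar a}-\sum_{j\le l}g_jy_{a_j}.$$

The spike of $a_1$ changes $y_{a_1}$ from $\theta s$ to $\beta s$, and adds $(h+\eta)s$ to $y_{\bar a}$. So $\psi_1(M_{a_1}y)=y_{\bar a}-y_{a_1}$.

For $l\ge2$, the spike of $a_l$ adds $hs$ to every coordinate that appears in $\psi_{l-1}$, and leaves $y_{a_l}=\beta s$. So $\psi_l(M_{a_l}y)=\psi_{l-1}(y)$.

Let $\Lambda'_e$ be obtained from $\Lambda_v$ by replacing its first coordinate by $\sigma\psi_N$. The spikes of $A_v^\sigma$ preserve the other coordinates. Hence
$$\Lambda'_eM_{c_vA_v^\sigma}=\Lambda_v . \tag{8}$$
The $g_l$ are positive, and
$$0<1-\sum_{l\le N} g_l=(1-g_1)(1-h/\beta)^{N-1}\le\delta .$$
It follows that the matrices $L_e\Lambda'_e$ and $\Lambda_{v'}$, whose nonzero columns belong to $G_v$ and $G_{v'}$ respectively, both have this property:

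**(A)** The sum of the norms of the columns is $O(1)$. The sum of the columns is $O(\delta)$. Some $d$ of the columns form a basis of $\mathbb R^d$ that does not depend on $m$.

Let $\Lambda_e$ be the $d\times n$ matrix whose columns vanish outside $E_e$, and along $E_e$ are
$$\delta\vec e_1,\,-\delta\vec e_1,\,\dots,\,\delta\vec e_d,\,-\delta\vec e_d,$$
repeated $m$ times. Their total sum is $0$, and any sum of consecutive columns has norm at most $\delta$.

*Step 2: the transfer equations.* Let $P,Q$ be disjoint lists of distinct neurons. Let $\Lambda_Py=\sum_{j\in P}y_jp_j$ and $\Lambda_Qy=\sum_{j\in Q}y_jq_j$, with $p_j,q_j\in\mathbb R^d$. We claim that $\Lambda_QM_{QP}=\Lambda_P$, provided that
$$\sum_{j\in P}W_{ij}p_j=-\theta q_i-\sum_{j\in Q,\ j\le i}W_{ij}q_j\qquad(i\in Q), \tag{9}$$
$$\sum_{j\in Q}W_{ij}q_j=\theta p_i-\sum_{j\in P,\ j> i}W_{ij}p_j\qquad(i\in P). \tag{10}$$
The inequalities between indices refer to the order of the lists.

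Indeed, for any matrix $\Lambda$, the product $\Lambda M_i$ is obtained by adding $\theta^{-1}\Lambda W_i$ to the column $i$ of $\Lambda$. Start with $\Lambda_Q$ and multiply on the right by the matrices $M_i$, reading the word $QP$ backwards. By (10), each $i\in P$ creates the column $p_i$. After that, by (9), each $i\in Q$ cancels the column $q_i$. The result is $\Lambda_P$.

*Step 3: solving the equations.* We want the two transfers
$$\Lambda_eM_{Q_eP_e}=L_e\Lambda'_e,\qquad\Lambda_{v'}M_{Q'_eP'_e}=\Lambda_e . \tag{11}$$
In each of them, one list carries $\Lambda_e$ and the other carries a matrix with property (A). Controllers have zero columns. Every reference weight from one list onto a chain neuron of the other equals $h$. We solve (9) and (10) by changing only these cross weights, which appear only on the left-hand sides.

Suppose that $i$ is in the list that carries $\Lambda_e$. Its weights onto $E_e$ equal $h$, except onto itself and its successor. So the right-hand side of its equation is $O(\delta)$. With the reference weights, the left-hand side is also $O(\delta)$, by (A). We remove the difference by changing, by $O(\delta)$, the weights from $i$ onto the $d$ neurons whose columns form the basis in (A).

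Suppose that $i$ is in the other list. By (A), the right-hand side is a vector $r=O(1)$. With the reference weights, the left-hand side is $0$. Add $\pm\delta r_k/2$ to the weight from $i$ onto each neuron of $E_e$ with column $\pm\delta\vec e_k$. The left-hand side becomes $m\delta^2r=r$.

These changes do not interfere with each other. The first transfer of $e$ changes weights from $Q_e$ to $G_v$ and from $P_e$ to $E_e$. The second changes weights from $P'_e$ to $G_{v'}$ and from $Q'_e$ to $E_e$. The chain $E_e$ and the controllers $c_{e,l}$ belong to $e$ alone, and $v\ne v'$. So no weight is changed twice, and no changed weight occurs in Step 1 or on a right-hand side.

All the changes are $O(\delta)$, hence at most $\kappa/4$ for large $m$. Composing (8) and (11) gives (7). $\Box$

***Proof of Theorem 4.1.*** The network of Lemma 4.5 is programmed, so Lemma 4.4 describes its spike trains. By (7), $x^{r+1}=L_{e^r}x^r$.

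The spike of $c_v$ preserves $x_1=y_{a_v^-}-y_{a_v^+}$, and the rival with the smaller value of $y$ fires next. Thus $\sigma^rx_1^r\ge0$, with a tie exactly when $x^r_1=0$. This proves a).

On $U_v$, the vector $\Lambda_v(\beta-V)$ ranges over $(-\delta/2,\delta/2)^d$. With Lemma 4.4, this proves b).

For c), take $\eta$ and the changes of coordinates rational. Every operation above is then rational. A suitable $m$ is found by trying successive squares until (3) and the bound $\kappa/4$ hold. $\Box$

## 5. Chaotic, undecidable and persistent behaviors

Throughout this section $\beta>1$, $h\in(0,1/4)$ and $\varepsilon>0$ are fixed and arbitrary. *Network* means an admissible network with $|H_{ij}-h|<\varepsilon$ for all $i\neq j$.

**Theorem 5.1. A chaotic attractor.** *There exist a network, two distinct words $\Omega_0,\Omega_1$ of the same length $L$, a Cantor set $K\subset B^+$ and a probability measure $\mu$ with support $K$, such that the following holds for Lebesgue almost every initial state in $[0,1]^n$, and also for almost every initial state in $B^+$.*

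**a)** *The orbit is regular. After a finite transient its spike train is $\Omega_{\omega_1}\Omega_{\omega_2}\cdots$, and every binary block of length $k$ occurs in $\omega_1\omega_2\cdots$ with frequency $2^{-k}$.*

**b)** *The limit set of the orbit under $F$ is $K$, and its empirical measures converge to $\mu$.*

*Moreover, $F^{-1}:K\to K$ is continuous, and $\mu$ is invariant and ergodic for it, with entropy $(\log2)/L$.*

*Proof.* Consider the switching system in the plane $(p,q)$ with three vertices, visited cyclically:

- the first tests $p$ and replaces it by $|p|$;
- the second tests $q$ and replaces it by $|q|$;
- the third tests $p-q$, and applies $(p,q)\mapsto(2p,q-p)$ on its negative edge and $(p,q)\mapsto(p-q,2q)$ on its positive edge.

Along a regular trajectory we eventually have $p,q>0$. From then on, each round maps $\xi=p/(p+q)$ to $2\xi \bmod 1$, and the third test reads the binary digits of $\xi$. By Borel's theorem on normal numbers, there is a cone $\mathcal N\subset\mathbb R^2$ of measure zero outside which the trajectory from any vertex is regular and $\xi$ is normal in base $2$.

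Apply Theorem 4.1. Let $\Omega_0,\Omega_1$ be the words of the two possible rounds with $p,q>0$, so that $L=3\ell$.

For an initial state $V\in[0,1]^n$ the lower bound never acts. So a) can fail only if $y=\beta-V$ satisfies
$$\Lambda_vM_wy\in\mathcal N\qquad\text{or}\qquad (M_wy)_i=(M_wy)_j$$
for some finite word $w$ and some vertex $v$ or pair $i\ne j$. The maps $M_w$ are invertible and the maps $\Lambda_v$ are onto. Hence these conditions define a countable union of cones of measure zero in $\mathbb R^n$. Such a cone also meets each hyperplane $\{y_k=\beta\}$ in a set of $(n-1)$-dimensional measure zero. This proves a).

Let $X$ be the Cantor set of left-infinite words $\cdots\Omega_{\omega_{-2}}\Omega_{\omega_{-1}}\Omega'$, where $\Omega'$ is a nonempty prefix of $\Omega_{\omega_0}$. Let $\nu$ be the law of this word when the $\omega_k$ are independent fair bits and the length of $\Omega'$ is independent and uniform in $\{1,\dots,L\}$. Let $S:X\to X$ delete the last letter. The common first letter of $\Omega_0$ and $\Omega_1$ occurs nowhere else in them, so the division into blocks is unique. Therefore $\nu$ is invariant and ergodic for $S$, with entropy $(\log 2)/L$. It has full support.

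By a), every finite terminal block of a point $\zeta\in X$ is fired by some orbit in $B^+$. By Lemma 2.4 c), the states reached after longer and longer terminal blocks converge to a point $\pi(\zeta)\in B^+$. This point does not depend on the orbits chosen, and $\pi$ is continuous.

Since the graph of $F$ is closed, $\pi(\zeta)\in F(\pi(S\zeta))$. By Lemma 2.4 b), $F^{-1}\pi=\pi S$, and $\pi(\zeta)$ determines the last letter of $\zeta$. So $\pi$ is injective, and it conjugates $S$ to $F^{-1}$ on $K=\pi(X)$. Put $\mu=\pi_*\nu$.

Finally, take an orbit as in a), and replace its transient by an arbitrary left-infinite concatenation of the two words. Its successive pasts are then points of $X$. By normality they are equidistributed for $\nu$. By Lemma 2.4 c), the orbit is asymptotic to their images under $\pi$. This proves b). $\Box$

**Remark 5.2.** This network has sensitive dependence on the initial state at almost every point of $B^+$. A spike train as in a) determines $\xi$, so it is produced by a set of initial states of measure zero. Hence arbitrarily close initial states produce different trains. After the first different spike, the two orbits lie in the images of different continuity pieces. These images are a fixed positive distance apart, by the separation property.

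**Theorem 5.3. Undecidability.** *Let $\beta,h,\varepsilon$ be rational. From a two-counter machine one can compute a network with rational weights such that:*

**a)** *If the machine does not halt when started with zero counters, every regular orbit has an eventually periodic spike train.*

**b)** *If it halts, then almost every initial state in some nonempty open set has a regular orbit whose spike train is not eventually periodic.*

*Consequently, no algorithm decides whether all the regular orbits of a given network with rational weights have eventually periodic spike trains.*

*Proof.* Use six real variables $u,q_1,q_2,\tau,T,z$ and the following program.

1. For each of $q_1,q_2,\tau$ in turn, subtract $u$ from it as long as it exceeds $u$.
2. Run the machine from its first instruction, with $\lfloor q_i/u\rfloor$ as the value of counter $i$. A zero test is a test of the sign of $q_i-u$. An increment adds $u$, and a decrement of a nonzero counter subtracts $u$. At each step add $u$ to $\tau$.
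3. When the machine halts, replace $z$ by $2z-u$ if $z>0$ and by $2z+u$ if $z<0$. Return to stage 1.

Before every elementary instruction, check that $u$, $q_1$, $q_2$, $\tau$, $T-\tau$, $u-z$ and $u+z$ are positive. If a check fails, go to a *sink*. The sink consists of two vertices that lead to each other, test $u$ and change nothing. All the assignments are linear and invertible, so this program is a rational switching system. Apply Theorem 4.1 to it.

Suppose that the machine does not halt, and that a regular trajectory avoids the sink. The variables $u>0$ and $T$ are constant, so the trajectory cannot stay forever in stage 1 or in stage 2. Hence at some time it executes the whole of stage 1, and enters stage 2 with zero counters. It then stays in stage 2 forever, a contradiction. So every regular trajectory reaches the sink, where its path is periodic. Theorem 4.1 a) now gives a).

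Suppose that the machine halts in $k$ steps. At the start of stage 2 consider the open cone
$$0<q_1,q_2,\tau<u,\qquad T>(k+1)u,\qquad |z|<u .$$
If $z/u$ is irrational, the trajectory is regular and avoids the sink. Each round restores $q_1,q_2,\tau$ and reads one binary digit of $(1+z/u)/2$. So its path is not eventually periodic, and Theorem 4.1 b) gives b).

The last assertion follows because the halting of two-counter machines from zero counters is undecidable [16]. $\Box$

The next result concerns open sets of weights. Fix three neurons $j_0,j_+,j_-$. A limit cycle *spells* a word $\omega_1\dots\omega_p\in\{+,-\}^p$ if one period of its spike train, with all other neurons erased, is $j_0\,j_{\omega_1}\cdots j_{\omega_p}$.

**Theorem 5.4. Arbitrary persistent cycles with a fixed number of neurons.** *There is a network $H^*$, with three distinguished neurons, that has the following property. For every nonempty finite binary word $\omega$, every neighborhood of $H^*$ contains a nonempty open set of weight matrices for which all the orbits converge to a single limit cycle. This cycle has no ties and spells $\omega$.*

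*Proof.* Take $d=2$ and three vertices $v_0,v_1,v_2$, all of which test $x_1$. Put
$$L_\pm(x_1,x_2)=(3x_1\mp2x_2,\ x_2).$$
Both edges from $v_0$ go to $v_1$ and carry the identity. The edge $(v_1,+)$ goes to $v_2$, and $(v_1,-)$ goes to $v_0$. Both edges from $v_2$ go to $v_1$. The edges $(v_1,\pm)$ and $(v_2,\pm)$ carry $L_\pm$. Let $H^*$ be the network constructed in Section 4, and put $j_0=c_{v_0}$ and $j_\pm=c_{(v_2,\pm),1}$.

*Step 1: the perturbation.* Choose small vectors $f_v\in\mathbb R^2$. Add the first coordinate of $f_v$ to the weight from $c_v$ onto $a_v^-$, and the second to the weight from $c_v$ onto the head of $Z_v$. If $\|f_v\|\le\kappa/4$, the network is still programmed, and Lemma 4.4 applies.

The spike of $c_v$ now adds $sf_v$ to $\Lambda_vy$, and the rest of each word acts as before. Let $X^r$ be the value of $\Lambda_{v^r}y/s$ immediately after the first spike of the $r$-th word. By (7), (2) and (3),
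$$X^{r+1}=\lambda_rL_{e^r}X^r+f_{v^{r+1}},\qquad \lambda_*:=(\theta/\beta)^\ell\le\lambda_r\le10^{-3}. \tag{12}$$
In particular $\|\lambda_rL_{e^r}\|\le1/200$. The edge $e^r$ is selected by the sign of $X_1^r$, and a tie occurs only if $X_1^r=0$.

Given $\omega=\omega_1\dots\omega_p$, put $J=2p+1$ and
$$(\sigma_1,\dots,\sigma_J)=(+,\omega_1,+,\omega_2,\dots,+,\omega_p,-),\qquad \xi_l=\sum_{k=l+1}^J2\sigma_k3^{\,l-k}.$$
For $1\le l\le J$ we have
$$1/3\le\sigma_l\xi_{l-1}\le1,\qquad L_{\sigma_l}(\xi_{l-1},1)=(\xi_l,1).$$
For an arbitrarily small $b>0$, choose
$$f_{v_0}=b\,(\xi_0,1),\qquad f_{v_1}=(-a,0),\qquad f_{v_2}=0,\qquad a=\frac{b\,(\lambda_*/5)^J}{10(J+1)} .$$

*Step 2: every orbit eventually spells $\omega$.* By (12), $\|X^r\|\le2b$ for large $r$. If $v_0$ were visited only finitely often, we would eventually have $\|X^r\|\le2a$. At a later visit to $v_1$ we would have $X_1^r\le-a+a/100<0$, and this leads to $v_0$. So $v_0$ is visited infinitely often.

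Call *pass* the sequence of signs selected strictly between two consecutive visits to $v_0$. Consider a late pass of length $k$, followed by a visit to $v_0$ with index $r$. By (12),
$$\|X^r-b(\xi_0,1)\|\le2b\cdot200^{-(k+1)}+a .$$
In particular $X_1^r>0$.

Let $1\le l\le\min(k+1,J)$, and suppose that the next pass begins with $\sigma_1,\dots,\sigma_{l-1}$. Then it has not yet ended, and (12) gives
$$\Big\|\frac{X^{r+l}}{\lambda_r\cdots\lambda_{r+l-1}}-b(\xi_{l-1},1)\Big\|\le5^{l-1}\big(2b\cdot200^{-(k+1)}+a\big)+la\Big(\frac5{\lambda_*}\Big)^l\le\frac b{100}+\frac b{10}<\frac b3 .$$
So its $l$-th sign is $\sigma_l$, and there is no tie. By induction, the next pass begins with the first $\min(k+1,J)$ signs of $\sigma$.

After finitely many passes, therefore, all the passes equal $(\sigma_1,\dots,\sigma_J)$. Every orbit eventually has no ties and repeats the same period of spikes, which spells $\omega$.

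By Lemma 2.4 c) and the closedness of the graph of $F$, all the orbits converge to one periodic orbit. The preceding argument applies to that orbit as well, so it has no ties.

*Step 3: persistence.* Let $H$ be the perturbed matrix, and let $V^*$ be the point of its cycle reached after the spike of $j_0$. The cycle has no ties. So near $V^*$, in the face $\{V_{j_0}=0\}$, the return map along the cycle is single-valued and depends smoothly on the state and on the weights.

By Lemma 2.4 c), some iterate of this map has derivative of norm less than $1/4$ at $V^*$. Hence there is a ball $U$ around $V^*$ in this face with the following property. For all weights near $H$, the orbits from $U$ converge to one cycle, without ties and with the same spike train.

It remains to see that, for weights near $H$, every orbit enters $U$. Otherwise there would be matrices $H^k\to H$, each with an orbit that avoids $U$. Along a diagonal subsequence, their states and spikes converge at every step to those of an orbit of $H$. That orbit lies in $U$ after some spike of $j_0$. So do the approximating orbits for large $k$, a contradiction. $\Box$

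## 6. Open questions

Our networks are large, and we have not tried to reduce their size. What is the smallest number of neurons for which an admissible network has an attractor of positive entropy?

Lemma 4.5 relies on the linearity of the neuron. We do not know whether Theorem 5.1 holds for every prescribed equation $dV/dt=\gamma(V)$ with $\gamma>0$ and $\gamma'<0$, as allowed in [1].

Theorem 5.4 shows that the number of neurons does not bound the complexity of one persistent cycle. Does it bound the number of persistent cycles that can coexist?

## 7. Conclusions

Under the hypotheses of [1], a finite network of inhibitory leaky integrators can fire chaotically forever, from almost every nonnegative initial state. It can do so with identical neurons and almost identical synapses. Contraction acts on the sizes of the differences between potentials, while the order of the spikes depends on their signs. With exactly tuned weights, those signs can follow any switching system.

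When the tuning is broken, a periodic regime can take over and persist under perturbations of the weights. Even then, periodicity says little about the pattern of discharges: one fixed set of neurons, with weights in an arbitrarily small region, can repeat any prescribed binary word as its only asymptotic behavior.
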